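# Group testing with random pools: a short proof of the detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-stage group testing looks for the defectives among $N$ items through a single batch of pooled tests. For defective probability $p=N^{-\beta}$, Mézard, Tarzia and Toninelli found that random pools undergo a non-detection/detection phase transition. For the best pools it occurs at $\overline M=(1-\beta)\beta^{-1}(\log 2)^{-2}Np|\log p|$ tests. We give a short and complete proof for all $0<\beta\le 1/2$. One argument covers their four pool ensembles, including uniform regular-regular graphs, all values of the pool parameters, and both of their inference algorithms. It needs no counting of loops and no concentration estimate for the test outcomes. The same tools give the optimal mean number of tests for exact two-stage algorithms.

## 1. Introduction

In Group Testing (GT) each of $N$ items carries a variable $x_i$, equal to $1$ if the item is defective and to $0$ otherwise. A test is performed on a pool of variables and returns their OR. We take the $x_i$ independent, each equal to one with probability $p=N^{-\beta}$, where $0<\beta<1$ and $N\to\infty$. An algorithm consists of a *pool design* and an *inference procedure*. In a *one-stage* algorithm all $M$ pools are chosen beforehand, and we denote by $E_{tot}$ the probability that at least one variable is inferred wrongly. In an *exact two-stage* algorithm a second batch of pools may depend on the first outcomes, and no error is allowed.

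Mézard, Tarzia and Toninelli [1] studied four ensembles of random pools and two inference procedures, the Easy Algorithm (EA, now usually called DD) and Belief Propagation (BP). Their main result is that $E_{tot}$ drops from one to zero at an explicit value of $M$. They obtained it for $\beta<1/2$ with EA and for $\beta<1/3$ with BP, by neglecting short loops and treating errors on different variables as independent.

Rigorous versions came later, one design at a time. Aldridge, Baldassini and Johnson [2] analyzed EA for independent edges. Johnson, Aldridge and Scarlett [3] treated variables which draw their tests with replacement, using McDiarmid's inequality and a chain of conditional distributions. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [4] proved that on this design the error tends to one below the threshold. Exactly constant variable degree appears as the noiseless limit in [5]. Tan, Tan and Scarlett [6] proved detection on regular-regular graphs built from independent blocks, through two concentration estimates and a conditional independence argument. We know of no earlier proof for the uniform regular-regular ensemble of [1].

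Our proof of detection keeps the outline of [2–6]: few zeros remain undetermined, and they are unlikely to spoil all the tests in which a defective is alone. The simplification comes from examining the tests of a variable in turn and *stopping at the first defective in each*. Only $O(\log N)$ defectives are ever found, and the next test is unlikely to contain any of them. The zeros already found can only help. Loops are therefore harmless, and a crude switching bound in the manner of McKay [7] is all we need to know about the graph.

Our proof of non-detection uses positive correlation to produce hidden variables, as in [8, 9]. It also borrows from [10] (see also [11]) the idea of passing to a denser population and selecting variables which are far apart. Those papers treat arbitrary designs, by pruning the graph and extracting variables iteratively. For the designs of [1] one random thinning and one colouring suffice, and they give the threshold for every pool size parameter.

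Besides Markov's, Chebyshev's and Jensen's inequalities we use two standard facts.

- *Chernoff's bounds.* A binomial variable $X$ of mean $m$ satisfies $\mathbb P(|X-m|\ge\epsilon m)\le2e^{-\epsilon^2m/3}$ for $0<\epsilon\le1$, and $\mathbb P(X\ge t)\le(em/t)^t$ for $t>0$.
- *Harris' inequality* [12]. Increasing events $A_1,\dots,A_n$ of independent binary variables satisfy $\mathbb P(\bigcap_kA_k)\ge\prod_k\mathbb P(A_k)$.

Section 2 describes the pools and Sec. 3 contains the basic estimate. The phase transition is proved in Sec. 4. Section 5 treats two-stage algorithms, and Sec. 6 discusses the scope of the argument.

## 2. Pool design: random factor graphs with given degrees

A design is a simple bipartite graph, independent of $x$, between variables $i,j,\dots$ and tests $a,a',\dots$. We write $\mathcal N_i,\mathcal N_a$ for the neighbourhoods, $L_i,K_a$ for their sizes, and $\Lambda(z)=N^{-1}\sum_iz^{L_i}$ for the degree profile of the variables. We fix $c,\alpha>0$ and take

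$$M\sim cNp\log N,\qquad K\sim\alpha/p,\qquad L=MK/N,\qquad b=1-e^{-\alpha}.\tag{1}$$

The four ensembles are the following.

- *Regular-regular* (R-R): the graph is uniform among those with variable degree $L$ and test degree $K$. Test degrees may differ by one if divisibility requires it.
- *Regular-Poisson* (R-P): each variable independently joins a uniform set of $L$ tests.
- *Poisson-regular* (P-R): each test independently takes a uniform set of $K$ variables.
- *Poisson-Poisson* (P-P): edges are present independently with probability $K/N$.

Conditioned on all its degrees, each ensemble is uniform over the graphs with those degrees. We therefore study a uniform graph with given degrees, assuming only that

$$M\ge Np,\qquad \max_iL_i\le C\log N,\qquad \max_a|pK_a-\alpha|\le\epsilon_N\tag{2}$$

for a constant $C$ and a sequence $\epsilon_N\to0$. In the four ensembles every random degree is binomial. By Chernoff's bounds, for any prescribed $A$ we can choose $C$ and $\epsilon_N$ so that (2) fails with probability $O(N^{-A})$. All error terms below are uniform over degrees obeying (2). Note that (2) implies

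$$(b+o(1))^{L_i}=N^{o(1)}b^{L_i},\qquad\Lambda(b)\ge N^{-C|\log b|}.\tag{3}$$

To *reveal* a node means to disclose all its edges. Suppose some nodes have been revealed, each chosen on the basis of the edges and values seen so far. The remaining edges then form a uniform graph on the unrevealed nodes, with the residual degrees. Let $m$ be their number, and let $D=\max_iL_i\cdot\max_aK_a$. If $m>2D+r$, then for any $r$ distinct variable-test pairs of unrevealed nodes,

$$\mathbb P(\text{all }r\text{ pairs are edges})\le\Big(\frac{D}{m-2D-r}\Big)^r.\tag{4}$$

To prove this, let $F$ be a set of fewer than $r$ pairs and let $ia\notin F$. In a residual graph containing $F$ and $ia$, choose an edge $ja'\notin F$ with $j\notin\mathcal N_a$ and $a'\notin\mathcal N_i$. There are at least $m-2D-r$ choices. Replacing $ia,ja'$ by $ia',ja$ gives a simple graph with the same degrees which still contains $F$. Each graph is obtained in at most $D$ ways, because $j$ is now a neighbour of $a$ and $a'$ is a neighbour of $i$. Hence, given that $F$ is present, $ia$ is present with probability at most $D/(m-2D-r)$. Adding the pairs one at a time gives (4).

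Under (2) we have $D=O(N^\beta\log N)$. So for fixed $r$, *as long as $\alpha N/3$ edges remain*,

$$\mathbb P(\text{all }r\text{ pairs are edges})\le\mu^r,\qquad\mu=O(N^{\beta-1}\log N).\tag{5}$$

## 3. First inference step: sure variables and clean tests

A variable is a *sure zero* if it lies in a negative test. It is a *sure one* if it lies in a positive test whose other members are all sure zeros, and we then say that this test *certifies* it. We denote by $U$ the set of zeros which are not sure.

Call a test $a\in\mathcal N_i$ *clean for $i$* if none of its members other than $i$ is defective. This property does not depend on $x_i$. A zero belongs to $U$ exactly when it has no clean test. Our basic estimate is that, under (2) and for every fixed $r\ge1$,

$$\mathbb P(i\text{ has fewer than }r\text{ clean tests})\le N^{o(1)}\,b^{L_i}.\tag{6}$$

To prove it, reveal $i$, choose a subset $R\subset\mathcal N_i$, and reveal the tests of $R$ one after another. If the current test $a$ contains a defective found at an earlier step, move on. Otherwise inspect, one at a time, the members of $a$ other than $i$ whose values are still unknown, and stop at the first defective. In either case we learn whether $a$ is clean.

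Given the past, there are two ways for $a$ not to be clean.

- It contains a defective found earlier. Each step finds at most one, so there are at most $L_i$ of these. Only $O(N^\beta\log N)$ of the at least $(\alpha-o(1))N$ edges have been disclosed, so (5) bounds the probability by $L_i\mu=o(1)$.
- A new defective is found in it. The uninspected values are still independent Bernoulli variables, so this has probability at most $1-(1-p)^{K_a}=b+o(1)$.

Thus $R$ contains no clean test with probability at most $(b+o(1))^{|R|}$. If $L_i\ge r$, summing over the subsets of size $L_i-r$ bounds the left side of (6) by $L_i^r(b+o(1))^{L_i-r}$, and (3) gives (6). If $L_i<r$, then $b^{L_i}\ge b^r$ and (6) is trivial.

Taking $r=1$ and summing over $i$, we get

$$\mathbb E|U|\le N^{1+o(1)}\Lambda(b).\tag{7}$$

## 4. One-stage algorithms

EA sets the sure ones to one and every other variable to zero. BP is recalled in Sec. 4.3. Let

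$$g(\alpha)=\begin{cases}\alpha\,|\log(1-e^{-\alpha})|&\text{for R-R and R-P},\\ \alpha e^{-\alpha}&\text{for P-R and P-P},\end{cases}\qquad\quad\bar c(\alpha)=\frac{1-\beta}{g(\alpha)}.\tag{8}$$

**Theorem.** *Let $0<\beta\le1/2$, and draw the pools from any of the four ensembles with parameters (1). If $c>\bar c(\alpha)$, then $E_{tot}\to0$ for both EA and BP. If $c<\bar c(\alpha)$, then $E_{tot}\to1$ for every inference procedure.*

The theorem follows from two bounds, valid for all $0<\beta<1$ and for the uniform graph with any degrees obeying (2). For EA and BP,

$$E_{tot}\le N^{\max(\beta,1-\beta)+o(1)}\Lambda(b).\tag{9}$$

For every inference procedure,

$$1-E_{tot}\le\exp\big(-N^{1-\beta-o(1)}\Lambda(b)\big)+\delta_N,\tag{10}$$

where $\delta_N$ decays faster than any power of $N$. We first deduce the theorem and optimize the pools. We then prove (9) in Secs. 4.2 and 4.3, and (10) in Sec. 4.4.

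### 4.1 Threshold and optimal pools

Put $d=c\,g(\alpha)$. For R-R and R-P we have $\Lambda(b)=b^L$. For P-R and P-P we have $\mathbb E\Lambda(b)=(1-e^{-\alpha}K/N)^M$. In all cases

$$\mathbb E\Lambda(b)=N^{-d+o(1)}.\tag{11}$$

If $c>\bar c(\alpha)$, then $d>1-\beta\ge\beta$, and averaging (9) over the degrees gives $E_{tot}\to0$.

For the other direction, note that the quantities $b^{L_i}\in[0,1]$ have non-positive pairwise covariances. They are constant for R-R and R-P, and independent for P-P. For P-R, $\mathbb E\,b^{L_i+L_j}$ factorizes over the tests, and within each test the memberships of $i$ and $j$ are negatively correlated. The variance of $N\Lambda(b)$ is therefore at most its mean. By Chebyshev's inequality,

$$\Lambda(b)\ge N^{-d-o(1)}\quad\text{with probability tending to one, if }d<1.\tag{12}$$

If $c<\bar c(\alpha)$, then $d<1-\beta$, and (10) and (12) give $E_{tot}\to1$. This proves the theorem. For R-R and R-P the two bounds also give the decay $E_{tot}=N^{1-\beta-d+o(1)}$ above the threshold, as predicted in [1].

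To optimize over $\alpha$ we use

$$\log u\,\log(1-u)\le(\log2)^2,\qquad0<u<1.\tag{13}$$

Indeed, the left side is symmetric about $1/2$, and its derivative has the sign of $(1-u)\log(1-u)-u\log u$. The latter function is concave on $[0,1/2]$ and vanishes at both ends, so it is non-negative there.

Taking $u=e^{-\alpha}$, we see that the best R-R and R-P pools have $\alpha=\log2$ and $g=(\log2)^2$. Their threshold is

$$\overline M=\frac{1-\beta}{\beta(\log2)^2}\,Np|\log p|.\tag{14}$$

The best P-R and P-P pools have $\alpha=1$ and $g=1/e$, so that $(\log2)^{-2}$ is replaced by the larger constant $e$.

### 4.2 Easy Algorithm

Fix $\eta>0$ and an integer $r>(2+C|\log b|)/\eta$. Disclose $x$, reveal all the defectives, and then reveal all the negative tests. This determines $U$ and the clean tests of each defective. Consider three conditions on the disclosed data.

1. Every defective has at least $r$ clean tests. By (6) this fails with probability at most $N^{1-\beta+o(1)}\Lambda(b)$.
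2. $|U|\le N^{1-\beta-\eta}$. By (7) and Markov's inequality this fails with probability at most $N^{\beta+\eta+o(1)}\Lambda(b)$.
3. There are at least $Np/2$ defectives. This fails with probability at most $2e^{-Np/12}$.

Suppose all three hold. The remaining edges are those between zeros and positive tests. At least $Np/2$ tests contain exactly one defective, so at least $(Np/2)(\min_aK_a-1)\ge\alpha N/3$ edges remain, and (5) applies.

Select $r$ clean tests of a defective $i$. If $i$ is not a sure one, each of them contains a member of $U$. There are at most $|U|^r$ ways to name these members, so the probability of this event is at most

$$(|U|\mu)^r\le N^{-r\eta+o(1)}.$$

EA is correct exactly when every defective is a sure one. Summing over $i$, we obtain

$$E_{tot}\le\big(N^{1-\beta}+N^{\beta+\eta}\big)N^{o(1)}\Lambda(b)+2e^{-Np/12}+N^{1-r\eta+o(1)}.$$

By (3) and the choice of $r$, the last two terms are $o(\Lambda(b))$. Since $\eta$ is arbitrary, (9) holds for EA.

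### 4.3 Belief Propagation

The BP equations of [1] are

$$u_{a\to i}=\begin{cases}0&\text{if }a\text{ is negative},\\ \big(2-\prod_{j\in\mathcal N_a\setminus i}(1-h_{j\to a})\big)^{-1}&\text{if }a\text{ is positive},\end{cases}$$

$$h_{i\to a}=\frac{p\prod_{a'}u_{a'\to i}}{p\prod_{a'}u_{a'\to i}+(1-p)\prod_{a'}(1-u_{a'\to i})},$$

where $a'$ runs over $\mathcal N_i\setminus a$. The field $H_i$ is given by the last expression with $a'$ running over all of $\mathcal N_i$, and $i$ is declared defective when $H_i>1/2$. We start from arbitrary $h_{i\to a}\in(0,1)$. Each round updates all the $u$'s and then all the $h$'s.

The iteration is well defined. By induction, messages on the edges of a defective stay positive, and messages on the edges of a zero stay below one. For the second assertion we use that a positive test containing a zero also contains a defective. Hence no denominator vanishes.

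Suppose EA is correct, so that each defective has a certifying test.

- From the first round on, a sure zero has $H=0$ and sends $h=0$ to all its positive tests.
- From the second round on, a test certifying $i$ sends it $u=1$. Hence $H_i=1$, and $i$ sends $h=1$ to all its other tests.
- Let $j\in U$. Each test of $j$ contains a defective, and does not certify it because $j$ is not sure. From the third round on, each such test therefore sends $u=1/2$ to $j$, and $H_j=p<1/2$.

Thus BP is correct from the third round on whenever EA is correct, and (9) holds for BP too.

### 4.4 Arbitrary inference procedures

We prove (10) for every fixed graph obeying (2). Let $q=(\log N)^{-2}$ and generate $x$ in two steps. First, each variable independently becomes a *suspect* with probability $p/q$. Then each suspect independently becomes defective with probability $q$. All other variables are zero.

There are $O(N)$ tests. By Chernoff's bound with $\epsilon=(\log N)^{-1/4}$, every test contains $(\alpha+o(1))/q$ suspects, except with a probability $\delta_N$ which decays faster than any power of $N$. Condition on a set $S$ of suspects with this property, and put $W=\sum_{i\in S}b^{L_i}$.

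For $i\in S$, let $B_i$ consist of $i$ and the suspects which share a test with it. Then $|B_i|\le\Delta$, where $\Delta=O(\log^3N)$. Since $j\in B_i$ if and only if $i\in B_j$, each $B_i$ meets $B_j$ for fewer than $\Delta^2$ indices $j\ne i$. We can therefore colour $S$ greedily with $\Delta^2$ colours, so that suspects of the same colour have disjoint sets $B_i$. Some colour class $J$ satisfies

$$\sum_{j\in J}b^{L_j}\ge W/\Delta^2.$$

Call $j\in J$ *hidden* if it has no clean test. This event depends only on the values in $B_j\setminus j$. These events are thus independent, and they are determined by the values outside $J$. By Harris' inequality and (3), their probabilities satisfy

$$\pi_j\ge\prod_{a\in\mathcal N_j}\Big(1-(1-q)^{|\mathcal N_a\cap S|-1}\Big)=(b+o(1))^{L_j}\ge N^{-o(1)}b^{L_j}.$$

Now disclose the values outside $J$, and then those of the members of $J$ which are not hidden. This fixes every outcome, because each test of a hidden variable contains a defective outside $J$. The hidden values are still independent, each equal to one with probability $q$. If there are $n$ of them, any guess is right with probability at most $(1-q)^n$. Consequently

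$$\mathbb P(\text{no error}\mid S)\le\prod_{j\in J}(1-q\pi_j)\le e^{-\kappa W},$$

for some $\kappa=N^{-o(1)}\le1$ which does not depend on $S$. Finally we average over $S$, using $1-e^{-y}\ge y/2$ on $[0,1]$:

$$\mathbb E\,e^{-\kappa W}=\prod_i\Big(1-\frac pq\big(1-e^{-\kappa b^{L_i}}\big)\Big)\le\exp\Big(-\frac\kappa2\,Np\,\Lambda(b)\Big).$$

This proves (10) and completes the proof of the theorem. ∎

## 5. Two-stage algorithms

Let $T$ be the mean total number of tests of an exact two-stage algorithm, and let $\overline T$ be its minimum. Here we also allow $\beta=0$, meaning that $p\to0$ after $N\to\infty$. We show that for $0\le\beta<1$

$$\frac{\overline T}{Np|\log p|}\longrightarrow\frac1{(\log2)^2}.\tag{15}$$

We also show that R-R and R-P pools attain this value, while the best constant for P-R and P-P pools is $e$. For $\beta<1/2$ these results are due to [1, 8]. The lower bound is that of Mézard and Toninelli [8], with their minimization replaced by the averaging step used by Aldridge [9, 13].

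Turning any subset of $U$ into defectives leaves the first outcomes unchanged. The second stage must distinguish these $2^{|U|}$ configurations, so it needs at least $|U|$ tests. On the other hand, it suffices to test individually all variables which are not sure. With the best second stage we therefore have

$$M+\mathbb E|U|\le T\le M+\mathbb E|U|+Np.\tag{16}$$

### 5.1 Lower bound for arbitrary pools

For any fixed graph, Harris' inequality gives

$$\mathbb E|U|\ge(1-p)\sum_i\prod_{a\in\mathcal N_i}\big(1-(1-p)^{K_a-1}\big).\tag{17}$$

For $k\ge2$ let $w_k=|\log(1-(1-p)^{k-1})|$. Then $w_k\le|\log p|$, and (13) with $u=(1-p)^{k-1}$ gives $(k-1)w_k\le(\log2)^2/p$. Hence $kw_k\le(1+o(1))(\log2)^2/p$, uniformly in $k$.

Suppose $M\le\gamma Np|\log p|$ with a fixed $\gamma<(\log2)^{-2}$. The set $V$ of variables which are never tested alone has size at least $N-M\sim N$. Restricting (17) to $V$ and applying Jensen's inequality, we get

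$$\mathbb E|U|\ge(1-p)|V|\exp\Big(-\frac1{|V|}\sum_{a:\,K_a\ge2}K_aw_{K_a}\Big)\ge Np^{\gamma(\log2)^2+o(1)}\gg Np|\log p|.$$

Together with (16), this proves the lower bound in (15).

### 5.2 Comparison of the four pool designs

Take $M\sim\gamma Np|\log p|$ and $K\sim\alpha/p$, with $\gamma$ and $\alpha$ fixed. We claim that

$$\mathbb E|U|\le Np^{\gamma g(\alpha)+o(1)},\quad\text{with equality if }\gamma g(\alpha)<1.\tag{18}$$

For $\beta>0$ this is the setting (1) with $c=\gamma\beta$. The upper bound follows from (7) and (11), and the lower bound from (17), (3) and (12).

For $\beta=0$, the parameters $K$ and $L$ stay fixed as $N\to\infty$. Four given edges are then present with probability $O(N^{-4})$, by (4) for R-R and by definition for the other ensembles. So, with probability $1-O(1/N)$, the tests of a given variable have no other member in common. The number of these tests, and their numbers of other members, converge to independent constant or Poisson variables. Hence $\mathbb E|U|/N$ tends to $(1-p)z^L$ for regular variable degree, and to $(1-p)e^{-L(1-z)}$ for Poisson variable degree. Here $z=1-(1-p)^{K-1}$ for regular test degree, and $z=1-e^{-Kp}$ for Poisson test degree. In both cases $z\to b$ as $p\to0$, which gives (18).

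By (16) and (18), the ratio $T/(Np|\log p|)$ tends to $\gamma$ if $\gamma>1/g(\alpha)$, and diverges if $\gamma<1/g(\alpha)$. The best constant for an ensemble is thus $1/\max_\alpha g(\alpha)$, and it is reached by letting $\gamma$ decrease to this value slowly enough. It equals $(\log2)^{-2}$ for R-R and R-P, which completes the proof of (15), and it equals $e$ for P-R and P-P.

## 6. Perspectives

The bounds (9) and (10) involve the variable degrees only through $\Lambda(b)$. For $\beta\le1/2$ they place the transition at $Np\Lambda(b)=N^{o(1)}$ for every degree profile obeying (2). At given mean degree, convexity shows that constant variable degree minimizes $\Lambda(b)$. This explains the advantage of R-R and R-P pools.

For $\beta>1/2$, where [1] gives only numerical evidence of a transition, both bounds remain valid but no longer meet. On the design studied in [4], EA is known to be suboptimal in this range, and our argument does not locate the threshold of BP there. We have also left aside the lower-order terms in (15) and the optimization at fixed $p$ discussed in [1].

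A natural next step is the case of faulty tests. The exploration of Sec. 3 bounds the number of clean tests from below by a binomial variable, so it may also shorten analyses such as [5].

## References

[1] M. Mézard, M. Tarzia, C. Toninelli, *Group testing with random pools: phase transitions and optimal strategy*, J. Stat. Phys. 131 (2008).

[2] M. Aldridge, L. Baldassini, O. Johnson, *Group testing algorithms: bounds and simulations*, arXiv:1306.6438.

[3] O. Johnson, M. Aldridge, J. Scarlett, *Performance of group testing algorithms with near-constant tests-per-item*, arXiv:1612.07122.

[4] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick, *Information-theoretic and algorithmic thresholds for group testing*, arXiv:1902.02202.

[5] O. Gebhard, O. Johnson, P. Loick, M. Rolvien, *Improved bounds for noisy group testing with constant tests per item*, arXiv:2007.01376.

[6] N. Tan, W. Tan, J. Scarlett, *Performance bounds for group testing with doubly-regular designs*, arXiv:2201.03745.

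[7] B. D. McKay, *Subgraphs of random graphs with specified degrees*, Congr. Numer. 33 (1981).

[8] M. Mézard, C. Toninelli, *Group testing with random pools: optimal two-stage algorithms*, arXiv:0706.3104.

[9] M. Aldridge, *Individual testing is optimal for nonadaptive group testing in the linear regime*, IEEE Trans. Inf. Theory 65 (2019).

[10] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick, *Optimal group testing*, arXiv:1911.02287.

[11] W. H. Bay, E. Price, J. Scarlett, *Optimal non-adaptive probabilistic group testing in general sparsity regimes*, arXiv:2006.01325.

[12] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc. 56 (1960).

[13] M. Aldridge, *Conservative two-stage group testing in the linear regime*, arXiv:2005.06617.
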